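\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\Lam}{\mathbf{\Lambda}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\DF}{\Delta\mathbf{F}^{pre}}
\DeclareMathOperator{\Rank}{Rank}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of Identification in Staggered Adoption Designs with Non-Parallel Trends}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the main theorem of \citet{ct}, which identifies group-time average treatment effects in a short panel when adoption is staggered and untreated outcomes contain interactive fixed effects. The proof rests on one identity for group means: the error made by any affine rule for predicting a group's untreated outcome change from its pre-treatment trend is an affine function of that group's mean factor loading. A rule that makes no error on enough comparison groups therefore makes none on the treated group. The argument does not solve for unit-level loadings, construct a composite error, or need a preliminary result on instrument relevance. It delivers the whole theorem, for any number of factors and any positive definite weighting matrix. The accompanying rank and asymptotic normality results follow as consequences, the latter under weaker conditions.
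\end{abstract}

\section{Introduction}

Panel data lets a researcher use the past of treated units, together with the experience of untreated units, to infer what would have happened without a policy. Difference-in-differences does so by assuming that average untreated outcomes move in parallel across groups. When the return to unobserved characteristics changes over time, a more plausible model for the untreated potential outcome of unit $i$ in period $t$ is
\begin{align}\label{eq:model}
  Y_{it}(0)=\theta_t+\eta_i+\lambda_i'F_t+e_{it}.
\end{align}
Groups with different average loadings $\lambda_i$ then follow different trends, and a short panel does not reveal the loading of any one unit.

\citet{ct}, CT from here on, show that differences in adoption dates can resolve this problem. With $R$ factors, $R+1$ sufficiently different groups that are still untreated are enough to identify the average effect for a group that has been treated. No outside instrument or restriction on serial correlation is needed. Their proof has four stages. It solves the pre-treatment equations for $\lambda_i$ and substitutes the solution into the post-treatment equation, which produces a regression with endogenous regressors and a composite error. It shows that group indicators are valid instruments for this regression. It establishes their relevance in a separate proposition, by demeaning two matrices and applying results on ranks of products. Finally, it solves the moment conditions.

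In the current paper, we replace the first three stages with a single identity. We average \eqref{eq:model} within groups at the outset, and ask how far an \emph{arbitrary} affine prediction rule misses each group's mean outcome change. The miss is affine in the group's mean loading. CT's rank condition on the loadings says precisely that an affine function that is zero at the comparison groups is zero everywhere. This observation shows at once that the observable equations have a solution, that the solution is unique, and that it is valid for the treated group. Endogeneity never arises because the errors have already been averaged out, and relevance is a by-product of uniqueness. The theorem belongs to CT; our contribution is the proof, which appears in full at the start of Appendix~\ref{app:proofs}.

\subsubsection*{Related Work}

Removing loadings by combining a unit's outcomes across periods is a standard approach to factor models in short panels \citep{als}. For treatment effects, versions of the solve-and-substitute argument appear in \citet{ck}, CT, and \citet{fi}. \citet[Theorem~1]{ikm} show that the solutions of an observable moment equation are exactly the valid prediction rules, which they call bridge functions. Our central equivalence has the same form, although their moments come from later outcomes and require a serial independence condition.

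Working with group means is an old idea. \citet{wald} fits a line through two group means to overcome measurement error, \citet{deaton} studies models for cohort means, and \citet{angrist} connects grouped regressions to instrumental variables. Closest to our setting, \citet{as} aggregate \eqref{eq:model} by adoption date and require the loadings of late adopters to affinely span $\mathbb{R}^R$. We read CT's rank condition in the same way.

There are two other routes to a missing counterfactual mean. The first writes the treated group as a weighted combination of comparison groups \citep{si,as,liu}. One must then show that weights fitted to observed trends give the same answer as weights that match the unobserved quantities. \citet[Proposition~3.2]{liu} shows that this is so exactly when the comparison groups' post-treatment trends are affine in their pre-treatment trends. The second route completes a low-rank matrix using a rank factorization and generalized inverses, as in \citet{rb}. Both routes target the missing mean, whereas CT's theorem also identifies a coefficient vector. Our proof obtains both objects without constructing group weights or generalized inverses.

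\section{Identification}

\paragraph{Notation}
There are $n$ units and a fixed number $\mathcal{T}$ of periods, and $D_{is}$ indicates whether unit $i$ is treated in period $s$. A unit's group $G_i$ is its first treated period, with $G_i=\infty$ if it is never treated. The support of $G$ is $\mathcal{G}\subseteq\{2,\ldots,\mathcal{T},\infty\}$, and $p_h:=\mathrm{P}(G=h)>0$ for $h\in\mathcal{G}$. We write $Y_{is}(h)$ for the potential outcome under adoption in period $h$, $Y_{is}(0)$ for the untreated potential outcome, and $Y_{is}=Y_{is}(G_i)$ for the observed outcome. First differences are denoted by $\Delta$, and all random variables have finite means. Assumptions are numbered as in CT.

\begin{assumption}[Staggered Treatment Adoption]\label{a:stag}
$D_{is}$ is nondecreasing in $s$.
\end{assumption}
\begin{assumption}[No Anticipation]\label{a:na}
$Y_{is}=Y_{is}(0)$ whenever $s<G_i$.
\end{assumption}
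\begin{assumption}[Observed Data]\label{a:iid}
The researcher sees $n$ iid draws of $(Y_1,\ldots,Y_{\mathcal{T}},G)$.
\end{assumption}

\subsection{Parameters of Interest}

Fix a group $g\in\mathcal{G}$ and a period $t$ with $g\le t\le\mathcal{T}$. The target is
\begin{align*}
  ATT(g,t):=\E[Y_t(g)-Y_t(0)\mid G=g].
\end{align*}
Event studies and overall effects average these parameters with identified weights, so they need no separate argument. The comparison groups are $\C:=\{h\in\mathcal{G}:h>t\}$. We mostly suppress dependence on $(g,t)$ below.

\subsection{Identifying Group-Time Average Treatment Effects}

\begin{assumption}[Interactive Fixed Effects]\label{a:ife}
Equation \eqref{eq:model} holds in every period $s$, where $\theta_s\in\mathbb{R}$ and $F_s\in\mathbb{R}^R$ are nonrandom and $\E[e_s\mid\eta,\lambda]=0$.
\end{assumption}
\begin{assumption}[Unconfoundedness Given Unobserved Heterogeneity]\label{a:sel}
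In every period $s$, $\E[Y_s(0)\mid\eta,\lambda,G]=\E[Y_s(0)\mid\eta,\lambda]$ almost surely.
\end{assumption}

Together these give $\E[e_s\mid\eta,\lambda,G]=0$, which is Equation~(5) of CT and the source of their moment conditions.\footnote{CT leave the centering of $e_s$ implicit in their Assumption~4 and use it through their Equation~(5). Appendix~\ref{app:model} shows that it cannot simply be omitted.} We use only its consequence
\begin{align}\label{eq:mean0}
  \E[e_s\mid G]=0 .
\end{align}
Write $\mu_h:=\E[\lambda\mid G=h]$ for the mean loading of group $h$.

\subsubsection{Baseline Case with One Interactive Fixed Effect}

Take $R=1$, $\mathcal{G}=\{3,4,\infty\}$, and $g=t=3$. For each group $h$, plot its mean untreated change in period~3, $y_h$, against its mean untreated change in period~2, $x_h$. By \eqref{eq:model} and \eqref{eq:mean0},
\begin{align*}
  (x_h,y_h)=(\Delta\theta_2,\Delta\theta_3)+\mu_h(\Delta F_2,\Delta F_3),
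\end{align*}
so the three points lie on a line. The points for groups $4$ and $\infty$ are observed, and $x_4\ne x_\infty$ if $F_2\ne F_1$ and $\mu_4\ne\mu_\infty$. They then determine the line. Its height at the observed value $x_3$ is the missing counterfactual $y_3$, and $ATT(3,3)=\E[\Delta Y_3\mid G=3]-y_3$. In general, the line becomes a hyperplane.

\subsubsection{General Case}

Let $\Delta Y^{pre}:=(\Delta Y_2,\ldots,\Delta Y_{g-1})'$, and define $\Delta Y^{pre}(0)$ and $\Delta\theta^{pre}$ in the same way. Let $\DF$ have rows $\Delta F_2',\ldots,\Delta F_{g-1}'$, and let $\Lam$ have rows $(1,\mu_h')$ for $h\in\C$.

\begin{assumption}[Factor Rank Condition]\label{a:F}
$\Rank(\DF)=R$.
\end{assumption}
\begin{assumption}[Factor Loading Rank Condition]\label{a:L}
$\Rank(\Lam)=R+1$.
\end{assumption}

These conditions force $g\ge R+2$ and $|\C|\ge R+1$, which is the range of $(g,t)$ in CT's theorem. Following CT, summarize the pre-treatment changes by $\Om'\Delta Y^{pre}$, where $\Om$ is any known or identified $(g-2)\times R$ matrix with $\Rank(\Om'\DF)=\Rank(\DF)$. Abbreviate
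\begin{align*}
  a:=\Om'\Delta\theta^{pre},\qquad \K:=\Om'\DF,\qquad b:=\theta_t-\theta_{g-1},\qquad f:=F_t-F_{g-1}.
\end{align*}
Under Assumption~\ref{a:F} the $R\times R$ matrix $\K$ is invertible, and CT's coefficients are
\begin{align}\label{eq:star}
  F^*:=(\K')^{-1}f,\qquad \theta^*:=b-a'F^*,\qquad \delta^*:=(\theta^*,F^{*\prime})'.
\end{align}
The comparison groups supply the following matrix and vector, with one row per group:
\begin{align*}
  \Gam:=\Big[\,1\quad \E[\Om'\Delta Y^{pre}\mid G=h]'\,\Big]_{h\in\C},\qquad
  m:=\Big[\,\E[Y_t-Y_{g-1}\mid G=h]\,\Big]_{h\in\C}.
\end{align*}
In CT's notation, these are $\Gam(g,t)$ and $\E[\ell^{comp}(g,t)(Y_t-Y_{g-1})]$.

\begin{theorem}[CT, Theorem 1]\label{thm:id}
Under Assumptions~\ref{a:stag}--\ref{a:L}, $\delta^*$ is the unique solution of $\Gam\delta=m$. For every positive definite $|\C|\times|\C|$ matrix $\W$, the matrix $\Gam'\W\Gam$ is invertible and
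\begin{align}\label{eq:gmm}
  \delta^*=(\Gam'\W\Gam)^{-1}\Gam'\W m .
\end{align}
Moreover, $ATT(g,t)$ is identified by
\begin{align}\label{eq:att}
  ATT(g,t)=\E[Y_t-Y_{g-1}\mid G=g]-\Big(\theta^*+F^{*\prime}\,\E[\Om'\Delta Y^{pre}\mid G=g]\Big).
\end{align}
\end{theorem}

Theorem~\ref{thm:id} says that exactly one affine rule fits the means of the comparison groups, and that this rule also gives the counterfactual for group $g$.\footnote{The last display of CT's theorem prints $\Delta Y^{pre}$ in place of $\Om'\Delta Y^{pre}$. The latter is what their derivation and their estimator use, and what the dimensions require.} The proof in Appendix~\ref{app:proofs} starts from the assumptions and definitions above and uses no intermediate result.

\subsection{Additional Discussion}

The identity behind the proof holds without either rank condition. It states that, for every $\delta=(\alpha,\beta')'$,
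\begin{align}\label{eq:stack}
  m-\Gam\delta=\Lam\,r(\delta),\qquad\text{where}\quad
  r(\delta):=\begin{pmatrix} b-\alpha-a'\beta\\ f-\K'\beta\end{pmatrix},
\end{align}
and that the rule $\delta$ misses the mean untreated change of group $g$ by $(1,\mu_g')\,r(\delta)$. We record two further consequences.

\begin{remark}[Relevance]
Proposition~1 of CT states that $\Rank(\Gam)=R+1$ if and only if Assumptions~\ref{a:F} and~\ref{a:L} both hold. One direction is part of Theorem~\ref{thm:id}. For the other, the linear part of \eqref{eq:stack} is $\Gam\delta=\Lam(\alpha+a'\beta,\ \beta'\K)'$. If $\Gam$ is injective, then so is the map $\delta\mapsto(\alpha+a'\beta,\ \beta'\K)'$, which is therefore a bijection of $\mathbb{R}^{R+1}$. Hence $\K$ is invertible and $\Lam$ is injective, which gives both assumptions.
\end{remark}

\begin{remark}[Weaker Rank Conditions]
The identity does not need $\K$ to be square, so we may take $\Om=\mathbf{I}_{g-2}$. Replace Assumptions~\ref{a:F} and~\ref{a:L} by the conditions that $f'$ is in the row space of $\DF$ and that $(1,\mu_g')=c'\Lam$ for some $c$. The first makes $r(\delta)=0$ solvable, and hence also $\Gam\delta=m$. By the second, every solution of $\Gam\delta=m$ has $(1,\mu_g')\,r(\delta)=c'(m-\Gam\delta)=0$. Thus \eqref{eq:att} holds with any solution in place of $\delta^*$, and the researcher need not know $R$. Span conditions of this kind appear in \citet{si} and \citet{liu}.
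\end{remark}

\subsection{Estimation}

Given estimates $\widehat{\Om}$ and $\widehat{\W}$, let $\hat x_h$ and $\hat m_h$ be the sample means in group $h$ of $\widehat{\Om}'\Delta Y^{pre}$ and $Y_t-Y_{g-1}$. Stack $(1,\hat x_h')$ and $\hat m_h$ over $h\in\C$ to form $\widehat{\Gam}$ and $\hat m$. The sample version of \eqref{eq:gmm} and \eqref{eq:att} is
\begin{align*}
  \widehat{ATT}(g,t)=\hat m_g-\hat w'\hat m,\qquad
  \hat w':=(1,\hat x_g')(\widehat{\Gam}'\widehat{\W}\widehat{\Gam})^{-1}\widehat{\Gam}'\widehat{\W}.
\end{align*}
With $\widehat{\Om}=\Om$, this is CT's estimator.\footnote{As written in CT, row $h$ of $\widehat{\Gam}$ and $\hat m$ carries a factor $\hat p_h/p_h$, where $\hat p_h$ is the sample share of group $h$. These factors can be absorbed into $\widehat{\W}$ without changing its limit.}

\begin{assumption}\label{a:est}
$\E[Y_s^2]<\infty$ for all $s$, $\widehat{\Om}\xrightarrow{p}\Om$, and $\widehat{\W}\xrightarrow{p}\W$ with $\W$ positive definite.
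\end{assumption}

CT assume fourth moments, and their limit theory holds $\Om$ fixed. Assumption~\ref{a:est} asks for second moments and allows $\Om$ to be estimated at any rate. Let $w=(w_h)_{h\in\C}$ be the population counterpart of $\hat w$, and let $u_i$ be the deviation of $Y_{it}-Y_{i,g-1}-F^{*\prime}\Om'\Delta Y_i^{pre}$ from its population mean in group $G_i$. Define
\begin{align*}
  \psi_i:=\Big(\frac{\ind{G_i=g}}{p_g}-\sum_{h\in\C}w_h\frac{\ind{G_i=h}}{p_h}\Big)u_i .
\end{align*}

\begin{theorem}[Consistency and Asymptotic Normality]\label{thm:clt}
Under Assumptions~\ref{a:stag}--\ref{a:est},
\begin{align*}
  \sqrt n\big(\widehat{ATT}(g,t)-ATT(g,t)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1)\xrightarrow{d}\mathcal{N}\big(0,\E[\psi_i^2]\big).
\end{align*}
In particular, $\widehat{ATT}(g,t)$ is consistent.
\end{theorem}

This contains Theorem~2 of CT, whose influence function has four components. Their first, third, and fourth add up to the group-$g$ term of $\psi_i$, and their second is the comparison-group term.

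\section{Conclusion}

We have reproved the identification theorem of \citet{ct} from one identity for group means. Under interactive fixed effects, the points formed by each group's pre-treatment trend and its later untreated change lie on a common hyperplane. Staggered adoption reveals enough of these points to determine the hyperplane, and the treated group's counterfactual is read from it.

\appendix

\section{Theoretical Results}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:id}}]
By \eqref{eq:model} and \eqref{eq:mean0}, every group $h$ has
\begin{align*}
  x_h&:=\E[\Om'\Delta Y^{pre}(0)\mid G=h]=a+\K\mu_h,\\
  y_h&:=\E[Y_t(0)-Y_{g-1}(0)\mid G=h]=b+f'\mu_h .
\end{align*}
Hence, for any $\delta=(\alpha,\beta')'$,
\begin{align}\label{eq:key}
  y_h-\alpha-\beta'x_h=(1,\mu_h')\begin{pmatrix} b-\alpha-a'\beta\\ f-\K'\beta\end{pmatrix}=(1,\mu_h')\,r(\delta).
\end{align}
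Groups in $\C$ are untreated through period $t$, so by Assumption~\ref{a:na}, stacking \eqref{eq:key} over $\C$ gives $m-\Gam\delta=\Lam r(\delta)$. Therefore
\begin{align*}
  \Gam\delta=m\iff r(\delta)=0\iff\delta=\delta^*,
\end{align*}
first by Assumption~\ref{a:L} and then by the definition \eqref{eq:star}. Because the solution is unique, $\Gam$ is injective and $\Gam'\W\Gam$ is positive definite. Multiplying $\Gam\delta^*=m$ by $(\Gam'\W\Gam)^{-1}\Gam'\W$ gives \eqref{eq:gmm}.

Taking $h=g$ and $\delta=\delta^*$ in \eqref{eq:key} gives $y_g=\theta^*+F^{*\prime}x_g$. This is \eqref{eq:att}, since Assumption~\ref{a:na} implies $x_g=\E[\Om'\Delta Y^{pre}\mid G=g]$ and $ATT(g,t)=\E[Y_t-Y_{g-1}\mid G=g]-y_g$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:clt}}]
Let $Z_i$ stack $Y_{it}-Y_{i,g-1}$ above $\Delta Y_i^{pre}$, and let $z_h$ and $\bar Z_h$ be its population and sample means in group $h$. With $\hat p_h$ the sample share of group $h$,
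\begin{align}\label{eq:means}
  \bar Z_h-z_h=\frac{1}{n\hat p_h}\sum_{i=1}^n\ind{G_i=h}(Z_i-z_h)=O_p(n^{-1/2}).
\end{align}
We work on the event that every group is sampled and that $\widehat{\Om}'\DF$ and $\widehat{\Gam}'\widehat{\W}\widehat{\Gam}$ are invertible. Its probability tends to one, because the limits $\K$ and $\Gam'\W\Gam$ are invertible.

Let $\tilde\delta=(\tilde\theta,\tilde F')'$ be \eqref{eq:star} evaluated at $\widehat{\Om}$, and put $\tilde q':=(1,-\tilde F'\widehat{\Om}')$ and $q':=(1,-F^{*\prime}\Om')$. Since $\hat w'\widehat{\Gam}=(1,\hat x_g')$,
\begin{align*}
  \widehat{ATT}(g,t)&=\big(\hat m_g-(1,\hat x_g')\tilde\delta\big)-\hat w'\big(\hat m-\widehat{\Gam}\tilde\delta\big)
  =(\tilde q'\bar Z_g-\tilde\theta)-\sum_{h\in\C}\hat w_h(\tilde q'\bar Z_h-\tilde\theta).
\end{align*}
Theorem~\ref{thm:id} holds for every admissible $\Om$, and so for the realized value of $\widehat{\Om}$. It says that $\tilde q'z_h-\tilde\theta$ equals zero for $h\in\C$ and equals $ATT(g,t)$ for $h=g$. Subtracting,
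\begin{align*}
  \widehat{ATT}(g,t)-ATT(g,t)=\tilde q'\Big((\bar Z_g-z_g)-\sum_{h\in\C}\hat w_h(\bar Z_h-z_h)\Big).
\end{align*}
Insert \eqref{eq:means}. By the law of large numbers and continuity, $(\tilde q,\hat w,\hat p_h)\xrightarrow{p}(q,w,p_h)$, so replacing these quantities by their limits changes the right side by $o_p(n^{-1/2})$. Because $u_i=q'(Z_i-z_{G_i})$, what remains is $n^{-1}\sum_i\psi_i$. The $\psi_i$ are iid with mean zero and finite variance, and the central limit theorem completes the proof.
\end{proof}

\section{Additional Details about the Model}\label{app:model}

Without a restriction on $e_s$, Equation~\eqref{eq:model} would merely define $e_s$, and Theorem~\ref{thm:id} would be false. In the baseline case, let $\lambda$ equal $2$, $1$, and $0$ in groups $3$, $4$, and $\infty$. Set $\theta_s=\eta=0$, $F_s=s$, and $e_s=\lambda(\lambda-1)\ind{s=3}$, and let the treatment have no effect. Assumption~\ref{a:sel} holds because outcomes are functions of $\lambda$, and both rank conditions hold. However, $\Delta Y_2=\lambda$ and $\Delta Y_3=\lambda^2$. With $\Om=1$ we have $\delta^*=(0,1)'$, so the right side of \eqref{eq:att} is $4-2=2$, while $ATT(3,3)=0$. This is why Assumption~\ref{a:ife} states the centering that CT use in their Equation~(5).

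\end{document}
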